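# Smoothing a piecewise affine follower without false minima of linear objectives: the exact threshold for three or more leader variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing methods for bilevel programming replace the follower's response by a differentiable map that does not depend on the leader's objective. We call a smoothing faithful if, for a Gaussian random linear objective, the expected number of interior local minimizers away from the true ones tends to zero. Suppose that the response is unique and piecewise affine and that the leader has $p\ge3$ variables. We prove that a faithful smoothing exists if and only if the edges at every corner of the graph of the response span at most $p(p+3)/2$ dimensions. Hence all such followers with $n$ variables can be smoothed faithfully exactly when $n\le p(p+1)/2$. The obstruction holds for every $p$ and also at corners of nonlinear responses. The converse is proved by a construction that succeeds on problems where Fischer–Burmeister smoothing fails. No efficiency is claimed for it.

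**Keywords:** bilevel programming; smoothing; Fischer–Burmeister function; barrier method; spurious local minimizer

**Mathematics Subject Classification:** 90C26, 90C31, 90C33, 53C42, 52A20

## 1. Introduction

In a bilevel programming problem a leader chooses $t\in\mathbb R^p$ and a follower answers with $v\in\mathbb R^n$:

$$
\min_{t\in U}\ f_u(t,v)\quad\text{s.t.}\quad v\in\arg\min_{v'}\{f_l(t,v'):\ g_l(t,v')\le0\}.\tag{1.1}
$$

We take $U$ open, so the leader's own constraints are inactive. Even when the response $v(t)$ is unique, it has kinks where the follower's active set changes.

El-Sobky, Ashry and Abo-Elnaga [1] remove these kinks in the manner of [2]. They write the follower's Karush–Kuhn–Tucker (KKT) conditions with the perturbed Fischer–Burmeister (FB) function,

$$
\nabla_vf_l+\nabla_vg_l\,\lambda=0,\qquad \sqrt{g_{l,i}^2+\lambda_i^2+\epsilon}-\lambda_i+g_{l,i}=0.\tag{1.2}
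$$

They treat the resulting smooth problem as equivalent to (1.1) and solve it by a barrier trust-region method. For a convex follower, (1.2) is the optimality system of a logarithmic barrier problem. Thus $v(t)$ is replaced by a smooth map built from the follower's data alone. Recent barrier methods [3, 4] and averaging of the response [5] have the same feature.

A trust-region method can stop at any local minimizer, so the smooth problem should have no false ones. For complementarity problems such guarantees are known under nondegeneracy assumptions [6–8]. They do not settle the bilevel case, because a local minimizer of the KKT reformulation need not solve (1.1) locally [9, 10]. This leaves a basic question: *for which followers does some smoothing, however constructed, avoid false local minimizers?*

We answer it for linear leader objectives, piecewise affine responses and $p\ge3$. Roughly, a corner is a point that is a sharp local minimizer for some linear objective. Its rank is the dimension spanned by the edges of the graph there. We prove that

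$$
\text{a faithful smoothing exists}\iff\text{every corner has rank at most } q:=\tfrac12p(p+3).
$$

The main work is the implication from right to left. We replace each corner by many flattened copies of itself and connect them by a network whose other vertices attract almost no objectives. We then smooth all vertices by parabolic flows on the sphere.

The closest work in optimization is that of Levin, Kileel and Boumal [11], who determine when an exact smooth parametrization preserves local minimizers or stationary points. Lower bounds on the oracle cost of smoothing are given in [12, 13]. Our question concerns existence, with approximation and unlimited computation allowed.

The dimension count behind the obstruction is due to Kuiper [14], who used it for tight immersions. Banchoff [15] showed that polyhedra are not subject to Kuiper's bound. Certain polyhedral surfaces are smoothed with control of curvature in [16, 17]. We also use the Chern–Lashof method of counting critical points [18], Tutte's barycentric equations [19], and theorems of Minkowski and Hilbert on convex bodies. We know of no earlier result showing that Kuiper's count is the only obstruction to such a smoothing.

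Section 2 gives the definitions and describes the construction. Section 3 contains the proofs. Section 4 treats test problems, and Section 5 lists open questions.

**Notations:** $S$ is the unit sphere of $\mathbb R^p$, and $\pi(t,v)=t$. For a map $\varphi$ we write $\hat\varphi(t)=(t,\varphi(t))$. The leader's objective is $f_u=\gamma\cdot(t,v)$ with $\gamma=(a,b)\in\mathbb R^p\times\mathbb R^n$. Expectations $\mathbb E$ refer to a standard Gaussian $\gamma$. For a symmetric matrix $B$, we put $\det_+B=\det B$ if $B\succeq0$ and $\det_+B=0$ otherwise. This function is continuous. The letter $C$ denotes constants that may change from line to line.

## 2. Smoothing the lower level problem

### 2.1. Faithful smoothings and corners

Throughout, the follower has a unique response $v(t)$, which is continuous on $U$.

**Definition 2.1.** A *smoothing* is a sequence of maps $v_j:U\to\mathbb R^n$ with locally Lipschitz derivatives that converges to $v$ uniformly on compact sets.

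A local minimizer of $\gamma\cdot\hat v_j$ is *$\delta$-spurious* if no local minimizer of $\gamma\cdot\hat v$ lies within distance $\delta$ of it. A smoothing of a piecewise affine response is *faithful* if, for every compact $\Omega\subset U$ and every $\delta>0$, the expected number of $\delta$-spurious minimizers in $\Omega$ tends to zero.

Methods that use the leader's objective to build the approximation are outside this definition. So are relaxations that enlarge the graph to a set of higher dimension.

A *cone* will mean a continuous map $u:\mathbb R^p\to\mathbb R^n$ that is positively homogeneous of degree one. It is *smooth* if it is $C^\infty$ away from the origin. Cones are compared through their restrictions to $S$. The convex cone generated by a set of vectors is written $\operatorname{pos}\{\cdots\}$.

**Definition 2.2.** Suppose that $v(x+d)=v(x)+u(d)+o(\|d\|)$ for a cone $u$, the *tangent cone* of $v$ at $x$. Put

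$$
m_x(\gamma)=\min_{d\in S}\gamma\cdot\hat u(d),\qquad P_x=\{\gamma:m_x(\gamma)\ge0\},\qquad W_x=\operatorname{span}\hat u(\mathbb R^p).
$$

We call $x$ a *corner* if $P_x$ has nonempty interior. Its *rank* is $\dim W_x$.

If $\gamma\in\operatorname{int}P_x$, then $x$ is a strict local minimizer. If $\gamma\notin P_x$, the leader has a first-order descent direction at $x$.

### 2.2. A splitting and capping strategy

- **To measure the creation of minimizers**

The *cost* of a map $\varphi$ on a set $\Omega$ is

$$
\kappa(\varphi;\Omega)=\int_\Omega\ \max_{\|b\|=1}{\det}_+\nabla^2(b\cdot\varphi)(t)\,dt.
$$

It is unchanged by the rescaling $\varphi\mapsto\eta\varphi(\cdot/\eta)$, $\Omega\mapsto\eta\Omega$. A smooth cone has cost zero, since its Hessians annihilate the radial direction.

- **To deform a cone**

A *bridge* from a smooth cone $u$ to a smooth cone $u'$ is a $C^\infty$ map on $\mathbb R^p\setminus\{0\}$ that equals $u$ for large $\|t\|$ and $u'$ for small $\|t\|$. A *cap* of $u$ is a $C^\infty$ map on $\mathbb R^p$ that equals $u$ for large $\|t\|$. Bridges and caps can be nested after rescaling, and their costs add.

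A cone $u$ *reduces to* $u'$ if, for each $\delta>0$, every smooth cone sufficiently close to $u$ in $C(S)$ has a bridge to $u'$ of cost at most $\delta$. This relation is transitive.

A *flow* is an operation $u\mapsto e^{T\mathcal L}u$ with $T>0$, applied to each component, where

$$
\mathcal Lu(\theta)=\operatorname{tr}\big(Z(\theta)\nabla^2u(\theta)\big),\qquad\theta\in S.
$$

Here $Z(\theta)\succeq0$ is smooth and positive definite on $\theta^\perp$. The operator $\mathcal L$ is elliptic on $S$ and annihilates linear functions. The choice $Z=I$ gives $\mathcal L_0=\Delta_S+p-1$.

- **To flatten a corner**

Let $x$ be a corner of rank $r$ of a piecewise affine response, and regard objectives as linear forms on $W=W_x$. Lemma 3.7 will supply $w\in W$ such that $\pi w=0$ and every nonzero form in $P_x$ is positive on $w$.

Choose coordinates $(z',\zeta)\in\mathbb R^{r-1}\times\mathbb R$ on $W$ such that $w=(0,1)$ and the form $\zeta$ is interior to $P_x$. Then $P_x$ is generated by $P^1\times\{1\}$, where $P^1\subset\mathbb R^{r-1}$ is a polytope with $0$ in its interior. Fix $\nu>0$ with $[-\nu/2,\nu/2]^{r-1}\subset\operatorname{int}P^1$.

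For $0<h<1$, let $Y_h$ be the set of points $y\in\nu h\mathbb Z^{r-1}$ whose closed cube of side $\nu h$, centered at $y$, meets $P^1$. Put

$$
F_y(z',\zeta)=(z',\,h\zeta-y\cdot z'),\qquad\text{so that}\qquad F_y^T(y_0,\lambda)=(y_0-\lambda y,\ h\lambda).\tag{2.1}
$$

Since $\pi F_y=\pi$, the map $F_y$ sends the graph of a map $\varphi$ in $W$ to the graph of another map, written $F_y\varphi$. The components of $F_y\varphi$ are fixed linear combinations of those of $\varphi$ and $t$. Hence $F_y$ commutes with flows and with rescaling.

- **To balance and round a piecewise affine map**

Let $\varphi$ be affine on the simplices of a triangulated polytope. A vertex $x$ is *balanced* if $\hat\varphi(x)$ is a convex combination of the points $\hat\varphi(x')$, where $x'$ runs over the neighbours of $x$.

Extend $\varphi$ to a Lipschitz map on $\mathbb R^p$. Choose a bounded function $\ell$ that equals $\|t-x\|$ near each interior vertex $x$ and is smooth and positive elsewhere. With a smooth probability density $\psi$ supported in the unit ball, put

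$$
\varphi^\eta(t)=\int\varphi\big(t+\eta\ell(t)\xi\big)\psi(\xi)\,d\xi.\tag{2.2}
$$

**Algorithm 2.1.** *(Construction of one smooth response)*

**Step 1.** Replace each corner, with tangent cone $u$, by vertices whose tangent cones are close to $F_yu$, $y\in Y_h$. Call these vertices *apexes*. Make every other interior vertex balanced (Lemma 3.9).

**Step 2.** Perturb the map so that the tangent cones at the balanced vertices reduce to linear maps (Lemma 3.4).

**Step 3.** Round the map by (2.2) (Lemma 3.5).

**Step 4.** Cap the apexes with flattened copies of the model in Lemma 3.7. Cap the other interior vertices at small cost.

## 3. Convergence analysis

- **Assumptions**

$[A_1]$ The response $v$ is unique and continuous on $U$.

$[A_2]$ $U$ is the interior of a convex polytope $D$, and $v$ is affine on each simplex of a finite triangulation of $D$.

$[A_3]$ $p\ge3$.

Assumptions $A_1$ and $A_2$ hold for linear and convex quadratic followers with a unique solution on $D$, if $t$ enters only the right-hand sides and the linear cost, and does so affinely [20].

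Under $A_2$, almost every $\gamma$ is orthogonal to no edge of the graph. For such $\gamma$, the local minimizers of $\gamma\cdot\hat v$ in $U$ are exactly the corners $x$ with $\gamma\in\operatorname{int}P_x$.

### 3.1. Basic lemmas

Let $\varphi$ have a locally Lipschitz derivative. For a Borel set $\Omega$, let $N_\varphi(\gamma;\Omega)$ count the points $t\in\Omega$ at which $\nabla\varphi$ is differentiable and

$$
a+\nabla(b\cdot\varphi)(t)=0,\qquad\nabla^2(b\cdot\varphi)(t)\succ0.
$$

These points are strict local minimizers of $\gamma\cdot\hat\varphi$.

**Lemma 3.1.** *For almost every $\gamma$, all stationary points of $\gamma\cdot\hat\varphi$ have a nonsingular Hessian, so $N_\varphi$ counts all local minimizers. For every Borel function $g\ge0$,*

$$
\int g(\gamma)N_\varphi(\gamma;\Omega)\,d\gamma=\int_\Omega\int_{\mathbb R^n}g\big(-\nabla(b\cdot\varphi)(t),b\big)\,{\det}_+\nabla^2(b\cdot\varphi)(t)\,db\,dt.\tag{3.1}
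$$

*In particular, $\mathbb EN_\varphi(\gamma;\Omega)\le C_0\,\kappa(\varphi;\Omega)$, where $C_0$ depends only on $p$ and $n$.*

*Proof.* The map $(t,b)\mapsto(-\nabla(b\cdot\varphi)(t),b)$ is locally Lipschitz, with Jacobian $|\det\nabla^2(b\cdot\varphi)(t)|$. The area formula [21] gives (3.1). With Rademacher's theorem, it also shows that the pairs at which the Hessian is undefined or singular have an image of measure zero. For the last assertion, bound the Gaussian density by $e^{-\|b\|^2/2}$. ∎

In the remainder of this subsection, $p\ge2$. We use the following gluing fact, which follows from the continuity of $\det_+$.

**(G)** Let $u$ be a smooth cone and $\chi$ a fixed smooth cutoff function. If $\varphi\to u$ in $C^2$ on the annulus $1\le\|t\|\le2$, then the cost of $\chi\varphi+(1-\chi)u$ on that annulus tends to zero.

**Lemma 3.2.** *Every cone $u$ reduces to $e^{T\mathcal L}u$ for each $T>0$. If $e^{T\mathcal L}u$ converges in $C^2(S)$ to a smooth cone as $T\to\infty$, then $u$ also reduces to the limit.*

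*Proof.* First let $u$ be smooth, and put $u_\tau=e^{\tau\mathcal L}u$. Choose a smooth nonincreasing function $\tau(\cdot)$ that equals $T$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Then

$$
\varphi(t)=u_{\tau(\eta\log\|t\|)}(t)
$$

is a bridge from $u$ to $u_T$.

Write $t=\rho\theta$ with $\theta\in S$. For a unit vector $b$, put $B=\nabla^2(b\cdot u_\tau)(\theta)$, computed with $\tau$ frozen. Since $\partial_\tau(b\cdot u_\tau)(\theta)=\operatorname{tr}(ZB)$, differentiation gives

$$
\rho\nabla^2(b\cdot\varphi)=B+O(\eta),\qquad\rho\,\partial_\rho^2(b\cdot\varphi)=\eta\tau'\operatorname{tr}(ZB)+O(\eta^2),
$$

uniformly in $t$ and $b$.

Suppose that $\nabla^2(b\cdot\varphi)\succ0$. Then $\operatorname{tr}(ZB)\ge-C\eta$. Since $\tau'\le0$, the radial diagonal entry of the Hessian is at most $C\eta^2/\rho$. The other diagonal entries are at most $C/\rho$. Hadamard's inequality now bounds the determinant by $C\eta^2\rho^{-p}$. Integration over $e^{-1/\eta}\le\rho\le1$ shows that the bridge costs $O(\eta)$.

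Now let $u$ be any cone and $\tilde u$ a nearby smooth cone. Bridge $\tilde u$ to $e^{T\mathcal L}\tilde u$ as above. By parabolic regularity, $e^{T\mathcal L}$ is bounded from $C(S)$ to $C^2(S)$. Hence (G) continues the bridge to $e^{T\mathcal L}u$ at small cost. For the last assertion, fix a large $T$ first and apply (G) to the limit cone. ∎

For a convex body $K\subset\mathbb R^p$, let $S_K$ be its surface area measure and $h_K$ its support function. Call $K$ *regular* if its boundary is $C^\infty$ with positive curvature. We need two classical results.

**(M)** A finite measure on $S$ that has barycenter zero and is not supported on a great subsphere equals $S_K$ for some convex body $K$ (Minkowski). Moreover, regular bodies are dense and $K\mapsto S_K$ is weakly continuous. See [22].

**(H)** Let $K$ be regular with $0\in\operatorname{int}K$, and let $D^2$ denote the Hessian restricted to $\theta^\perp$. The operator

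$$
\mathcal L_Ku=\frac{h_K}{p-1}\operatorname{tr}\big((D^2h_K)^{-1}D^2u\big)
$$

is elliptic and self-adjoint in $L^2(dS_K/h_K)$. Its only positive eigenvalue is $1$, with eigenspace $\mathbb Rh_K$. Its kernel consists of the linear functions (Hilbert). See [23, Sections 1.3 and 5], where the operator is written as $z\mapsto\mathcal L_K(h_Kz)/h_K-z$.

**Lemma 3.3.** *If a cone $u$ satisfies $\int_Su\,dS_K=0$ for a regular body $K$, then $u$ reduces to a linear map.*

*Proof.* Translate $K$ so that $0$ is interior. Each component of $u$ is orthogonal to $h_K$ in $L^2(dS_K/h_K)$. By (H) and elliptic regularity, $e^{T\mathcal L_K}u$ converges in $C^2(S)$ to a linear map. Apply Lemma 3.2. ∎

**Lemma 3.4.** *Fix a triangulation of $D$ and a set $X$ of interior vertices. All maps below are affine on its simplices.*

*(i) Values prescribed at the vertices outside $X$ extend to a map that is balanced on $X$. Its values on $X$ can be taken in the convex hull of the prescribed values at the neighbours of $X$.*

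*(ii) A map that is balanced on $X$ is a uniform limit of maps whose tangent cones at all vertices of $X$ reduce to linear maps.*

*Proof.* Consider nonnegative weights with $\sum_{x'}\omega_{xx'}=1$ and $\sum_{x'}\omega_{xx'}(x'-x)=0$. Consider the system

$$
\sum_{x'}\omega_{xx'}\big(\varphi(x')-\varphi(x)\big)=0,\qquad x\in X.\tag{3.2}
$$

Given a scalar solution, take its maximizers among $X$ and the neighbours of $X$, and choose an extreme point of their convex hull. This point is not in $X$, since otherwise it would be a convex combination of other maximizers. By this maximum principle, (3.2) is uniquely solvable for given values outside $X$, and the solution has the convex hull property. Every interior vertex admits strictly positive weights of the above kind. This proves (i).

For (ii), take the weights that express balance of the given map. Approximate them by strictly positive weights $\omega'$ with $\sum_{x'}\omega'_{xx'}(x'-x)=0$. By (M), the measure with mass $\omega'_{xx'}\|x'-x\|$ at $(x'-x)/\|x'-x\|$ is a weak limit of measures $S_{K_x}$ with $K_x$ regular.

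Let $\phi_{xx'}$ be the tangent cone at $x$ of the nodal basis function of $x'$. Then the numbers

$$
\omega''_{xx'}=\int_S\phi_{xx'}\,dS_{K_x}
$$

can be made arbitrarily close to $\omega_{xx'}$. Solve (3.2) with the weights $\omega''$, keeping the values outside $X$. The solution $\varphi'$ is close to the given map.

Its tangent cone at $x\in X$ is $\sum_{x'}(\varphi'(x')-\varphi'(x))\phi_{xx'}$, whose integral against $S_{K_x}$ vanishes. Apply Lemma 3.3. ∎

**Lemma 3.5.** *The map $\varphi^\eta$ in (2.2) is $C^\infty$ away from the interior vertices, and it tends to $\varphi$ uniformly as $\eta\to0$. Near an interior vertex $x$ it has the form $\varphi(x)+u^\eta(t-x)$, where the smooth cone $u^\eta$ tends to the tangent cone of $\varphi$ at $x$. Its cost on any compact subset of $\operatorname{int}D$, with the vertices removed, tends to zero.*

*Proof.* The first two assertions follow directly from (2.2). They show that the cost vanishes in fixed punctured balls around the interior vertices. Consider a point $t$ of the compact set outside these balls. There $\ell$ is bounded below and has bounded derivatives.

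Put $V(t,\lambda)=\int\varphi(t+\lambda\xi)\psi(\xi)\,d\xi$. Its first derivatives are bounded and its second derivatives are $O(1/\lambda)$. Hence $\nabla^2\varphi^\eta(t)=O(1/\eta)$.

Take the simplices that meet the ball of radius $2\eta\sup\ell$ around $t$. For small $\eta$ they intersect in a common face $\Delta$, and Hoffman's error bound [24] gives $\operatorname{dist}(t,\Delta)\le C\eta$. Since $t$ is away from the vertices, $k=\dim\Delta\ge1$.

For a unit vector $e$ parallel to $\Delta$, the derivative $\partial_e\varphi$ is constant on this ball. Thus $\partial_eV$ is constant near $(t,\eta\ell(t))$, and

$$
\partial_e^2\varphi^\eta=\eta^2(\partial_e\ell)^2V_{\lambda\lambda}+\eta(\partial_e^2\ell)V_\lambda=O(\eta).
$$

By Hadamard's inequality, the integrand of the cost is at most $C\eta^{k}\eta^{-(p-k)}$. The points associated with $\Delta$ have volume $O(\eta^{p-k})$. Summing over the faces gives a cost of $O(\eta)$. ∎

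### 3.2. Convergence theory when some rank exceeds $q$

**Theorem 3.1.** *Assume $A_1$, and let $x$ be a corner of rank greater than $q$. There are a constant $c>0$ and a compact set $E$ of objectives, with $m_x\le-1$ on $E$, that have the following properties.*

*(i) For every smoothing and every small $\delta>0$,*

$$
\mathbb E\big[\mathbf 1_E(\gamma)\,N_{v_j}(\gamma;B_\delta(x))\big]\ge c\qquad\text{for all large }j.
$$

*(ii) Suppose that the smoothing is a family $v_\epsilon$, $\epsilon\downarrow0$, that is definable in an o-minimal structure, for instance semialgebraic. Then, for all $\gamma$ in a nonempty open subset of $E$, the functions $\gamma\cdot\hat v_\epsilon$ have strict local minimizers $t_\epsilon\to x$.*

*Proof.* Choose a closed ball $E_0\subset\operatorname{int}P_x$. For small $\delta$ and large $j$, every $\gamma\in E_0$ has a local minimizer of $\gamma\cdot\hat v_j$ in $B_\delta(x)$. Indeed, the values on the boundary sphere exceed the value at $x$.

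By compactness there is $c_1>0$ such that $\min\{m_x(\gamma'),m_x(-\gamma')\}\le-c_1$ for all unit vectors $\gamma'\in W_x$. Fix $R$ so large that

$$
m_x(\gamma+R\gamma')\le-1\qquad\text{whenever }\gamma\in E_0\text{ and }m_x(\gamma')\le-c_1.
$$

Put $E=\{\gamma:\operatorname{dist}(\gamma,E_0)\le R,\ m_x(\gamma)\le-1\}$.

Let $\nabla v_j$ be differentiable at $t$. The first and second partial derivatives of $\hat v_j$ at $t$ span at most $p+p(p+1)/2=q$ dimensions. Hence some unit vector $\gamma'=(a',b')\in W_x$ is orthogonal to all of them. Choose its sign so that $m_x(\gamma')\le-c_1$. We have

$$
a'=-\nabla(b'\cdot v_j)(t),\qquad\nabla^2(b'\cdot v_j)(t)=0.
$$

In the inner integral of (3.1), the substitution $b\mapsto b+Rb'$ therefore preserves the determinant and moves objectives from $E_0$ into $E$. This holds for almost every $t$, so

$$
\int_EN_{v_j}(\gamma;B_\delta(x))\,d\gamma\ \ge\ \int_{E_0}N_{v_j}(\gamma;B_\delta(x))\,d\gamma\ \ge\ \operatorname{vol}E_0.\tag{3.3}
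$$

The Gaussian density is bounded below on $E$, which proves (i).

In (ii), the points counted by $N$ are isolated and form a definable family. Their number is therefore uniformly bounded [25]. By (3.3), the sets

$$
E_{\epsilon,\delta}=\{\gamma\in E:N_{v_\epsilon}(\gamma;B_\delta(x))\ge1\}
$$

have volume at least $c_2>0$ for small $\epsilon$, with $c_2$ independent of $\delta$.

By o-minimality, an objective that lies in $E_{\epsilon,\delta}$ for arbitrarily small $\epsilon$ does so for all small $\epsilon$. By Fatou's lemma, the set $E_\delta$ of these objectives has volume at least $c_2$. The sets $E_\delta$ decrease as $\delta\downarrow0$. Their intersection is definable and has positive volume, so it has an interior point. ∎

We next show that corners of the largest possible rank occur stably. Let $p\ge2$ and $m=n+p$. Let $c_1,\dots,c_m$ be the vertices of a simplicial polytope in $\mathbb R^p$ with $0$ in its interior. Consider the follower

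$$
\min_s\ \sum_is_i\quad\text{s.t.}\quad\sum_is_ic_i=t,\quad s\ge0.\tag{3.4}
$$

Eliminating $p$ of the variables gives the form (1.1), with $n$ variables $v$ and $g_l=-s$. The correspondence $(t,v)\leftrightarrow s$ is a linear isomorphism.

**Lemma 3.6.** *The follower (3.4) has a corner of rank $n+p$ at the origin. Consider any follower that is convex in $v$ and whose data are sufficiently $C^1$-close to these on a fixed ball around the origin. It satisfies $A_1$ near some point, and that point is a corner of rank $n+p$.*

*Proof.* Identify a facet with the set $I$ of its vertex indices, and let $c\cdot\xi_I=1$ be its equation. If $t\in\operatorname{pos}\{c_i:i\in I\}$, the solution $s(t)$ is the representation of $t$ supported on $I$. The $n$ constraints indexed by $i\notin I$ have independent $v$-gradients and positive multipliers $1-c_i\cdot\xi_I$. So the solution is unique. The graph lies in $s\ge0$ and contains every coordinate half-axis. This proves the first assertion.

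For perturbed data, let $\Phi$ be the local inverse of $(t,v)\mapsto-g_l(t,v)$. Independence and positivity persist. By convexity, $\Phi(s(d))$ is then a point of unique response for all small $d$.

The map $\Psi(d)=\pi\Phi(s(d))$ differs from the identity by a map with a small Lipschitz constant. It is therefore a bi-Lipschitz homeomorphism near $0$, and $\hat v=\Phi\circ s\circ\Psi^{-1}$. The same holds for the homogeneous map $\pi\Phi'(0)s$, which approximates $\Psi-\Psi(0)$ to first order. Hence $v$ has a tangent cone at $\Psi(0)$ with graph $\Phi'(0)s(\mathbb R^p)$. Since $\Phi'(0)$ is invertible, this point is a corner of rank $m$. ∎

### 3.3. Convergence theory when all ranks are at most $q$

In this subsection we assume $A_1$–$A_3$ and that all corners have rank at most $q$. Fix a corner $x$, with tangent cone $u$ and rank $r$, and write $W=W_x$.

The next lemma is the only place where the rank bound is used. It gives a model whose minimizers occur only for objectives in a pointed convex cone.

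**Lemma 3.7.** *There are a smooth cone $u_*$ obtained from $u$ by finitely many flows, a $C^\infty$ map $\varphi_*$ on $\mathbb R^p$ with graph in $W$, a vector $w\in W$ with $\pi w=0$, and a constant $\Lambda$ such that:*

*(a) $\gamma\cdot w>0$ for every $\gamma\in P_x$ that does not vanish on $W$;*

*(b) $\varphi_*$ has finite cost, and $R^{-1}\varphi_*(R\,\cdot)\to u_*$ in $C^2$ on $1\le\|t\|\le2$ as $R\to\infty$;*

*(c) $N_{\varphi_*}(\gamma;\mathbb R^p)=0$ unless $\|\gamma|_W\|\le\Lambda\,\gamma\cdot w$.*

*Proof.* Since $\pi W=\mathbb R^p$, we may subtract a linear map from $u$ and restrict the target space so that $W=\mathbb R^{p+n}$. Then $n\le p(p+1)/2$, and

$$
b\cdot u\ \text{ is nonlinear for every } b\ne0.\tag{3.5}
$$

*Step 1: making the quadratic part injective.* Let $\mathcal H$ be the space of quadratic forms restricted to $S$. It is the sum of the spherical harmonics of degrees $0$ and $2$, and its dimension is $p(p+1)/2$. Let $M_u:\mathbb R^n\to\mathcal H$ send $b$ to the $L^2$-projection of $b\cdot u$.

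The flow of $\mathcal L_0$ multiplies harmonics of degree $k$ by $e^{T(p-1-k(k+p-2))}$. It preserves (3.5) and the rank of $M_u$, and it makes $u$ real analytic on $S$. Apply it once.

Suppose that $M_ub_0=0$ for some $b_0\ne0$. Since $n\le\dim\mathcal H$, there is a nonzero $Y\in\mathcal H$ orthogonal to the range of $M_u$. The kernel of $\mathcal L_0$ consists of the linear functions. By (3.5) and analyticity, the product $Y\mathcal L_0(b_0\cdot u)$ is not identically zero. Choose a smooth $\alpha>0$ with

$$
\int_S\alpha\,Y\mathcal L_0(b_0\cdot u)\ne0,
$$

and put $u_\tau=e^{\tau\alpha\mathcal L_0}u$.

As $\tau\downarrow0$, the vector $\tau^{-1}M_{u_\tau}b_0$ tends to a vector outside the range of $M_u$. Hence $M_{u_\tau}$ has larger rank than $M_u$ for small $\tau>0$, and (3.5) persists. Repeating the procedure at most $n$ times makes $M_u$ injective.

*Step 2: suppressing the higher harmonics.* Now run the flow of $\mathcal L_0$ for a long time, and call the result $u_*$. Write

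$$
b\cdot u_*(t)=L_b(t)+c(b)\|t\|+\frac{t^TH(b)t}{\|t\|}+R_b(t).
$$

Here $L_b$ is linear, $H(b)$ is symmetric and traceless, and $R_b$ contains the harmonics of degree at least $3$. The map $b\mapsto(c(b),H(b))$ is injective, and the higher harmonics decay faster than those of degrees $0$ and $2$. So for any prescribed $\vartheta>0$ we can arrange that

$$
\|R_b\|_{C^2(S)}\le\vartheta\big(|c(b)|+\|H(b)\|\big).
$$

Let $w$ be the mean of $\hat u_*$ over $S$. Then $\pi w=0$ and $\gamma\cdot w=c(b)$. For nonzero $\gamma\in P_x$, the function $\gamma\cdot\hat u$ is nonnegative and not identically zero. Flows make it positive, by the strong maximum principle. This proves (a).

*Step 3: the model.* Put $A=\sqrt{1+\|t\|^2}$. Let $\chi$ be smooth, equal to $0$ for $\|t\|\le1$ and to $1$ for $\|t\|\ge2$. Define $\varphi_*$ by

$$
b\cdot\varphi_*(t)=L_b(t)+c(b)A+\frac{t^TH(b)t}{1+A}+\chi(t)R_b(t).
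$$

Its derivative is bounded, and the convergence in (b) is immediate.

Write $t=\rho\theta$ and $y=\theta^TH\theta$. The two middle terms sum to $f=cA+(A-1)y$. For unit vectors $e\perp\theta$, differentiation gives

$$
\nabla^2f(\theta,\theta)=\frac{c+y}{A^3},\qquad
\nabla^2f(\theta,e)=\frac{2\,\theta^THe}{A(1+A)},\qquad
\nabla^2f(e,e)=\frac{c+y}{A}+\frac{2(e^THe-y)}{1+A}.
$$

Put $J=A^{3/2}\theta\theta^T+A^{1/2}(I-\theta\theta^T)$ and $\beta=2A/(1+A)\in[1,2)$. These formulas combine to

$$
J\,\nabla^2f\,J=\beta H+\big(c+(1-\beta)y\big)I.\tag{3.6}
$$

Since $\nabla^2R_b$ annihilates $\theta$ and is homogeneous of degree $-1$,

$$
\|J\,\nabla^2(\chi R_b)\,J\|\le\varepsilon_b:=C_1\vartheta\big(|c|+\|H\|\big),
$$

where $C_1$ depends only on $p$ and $\chi$. It follows that the integrand of the cost is $O(A^{-p-2})$. This completes (b).

Suppose now that $\nabla^2(b\cdot\varphi_*)(t)\succ0$. Then

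$$
\beta H+\big(c+\varepsilon_b+(1-\beta)y\big)I\succeq0.
$$

Testing with $\theta$ gives $-y\le c+\varepsilon_b$. So the coefficient of $I$ is at most $\beta(c+\varepsilon_b)$, and $H\succeq-(c+\varepsilon_b)I$. Since $H$ is traceless, we obtain $c+\varepsilon_b\ge0$ and $\|H\|\le(p-1)(c+\varepsilon_b)$. Therefore

$$
|c|+\|H\|\le pc+(p+1)\varepsilon_b.
$$

Choose $\vartheta$ with $(p+1)C_1\vartheta\le\frac12$. Then $|c|+\|H\|\le2pc$, and injectivity gives $\|b\|\le C\,c(b)$. At a stationary point we also have $\|a\|\le C\|b\|$. This proves (c). ∎

Use this vector $w$ in (2.1). Let $e_1,\dots,e_m\in W$ be the edge vectors of the triangulated graph at $\hat v(x)$. Then $P_x$ is dual to $\operatorname{pos}\{e_i\}$. By (a), $w$ is interior to $\operatorname{pos}\{e_i\}$ in $W$. Put $\bar z_y=(-y,\|y\|^2/2)$.

**Lemma 3.8.** *(i) With $C$ independent of $h$,*

$$
\sum_{y\in Y_h}\mathbb E\big[\mathbf 1_{\{\gamma\notin\operatorname{int}P_x\}}\,N_{F_y\varphi_*}(\gamma;\mathbb R^p)\big]\le Ch.
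$$

*(ii) For $y\in Y_h$, each vector $F_ye_i$ is interior in $W$ to*

$$
\operatorname{pos}\big(\{e_1,\dots,e_m\}\cup\{\bar z_{y'}-\bar z_y:y'\in Y_h\}\big).
$$

*Proof.* (i) The counts depend only on $\gamma|_W$ and are unchanged by positive scaling. By Lemma 3.7(c) and (2.1), they vanish unless $\gamma|_W$ is a positive multiple of a form $(y_0,1)$. The Gaussian law induces a bounded density for $y_0$.

Put $n_*(y_0)=N_{\varphi_*}((y_0,1);\mathbb R^p)$. This function has bounded support by Lemma 3.7(c). It is then integrable, by Lemmas 3.7(b) and 3.1.

By (2.1), the count for $F_y\varphi_*$ is $n_*((y_0-y)/h)$. Each term of the sum is therefore $O(h^{r-1})$. A term vanishes unless $y$ lies within $O(h)$ of $\partial P^1$, and there are $O(h^{-(r-2)})$ such lattice points.

(ii) It suffices to show that every nonzero element of the dual convex cone is positive on $F_ye_i$. Such an element is a positive multiple of some $(y_0,1)$ with $y_0\in P^1$, and $y$ minimizes

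$$
y'\mapsto(y_0,1)\cdot\bar z_{y'}=\tfrac12\|y'-y_0\|^2-\tfrac12\|y_0\|^2
$$

over $Y_h$. The set $Y_h$ contains the lattice points nearest to $y_0$. Hence $\|y_0-y\|_\infty\le\nu h/2$, and $(y_0-y)/h\in\operatorname{int}P^1$. By (2.1),

$$
(y_0,1)\cdot F_ye_i=h\,\big((y_0-y)/h,\,1\big)\cdot e_i>0.\qquad∎
$$

**Lemma 3.9.** *Fix $h$. There are maps $v_0$, affine on the simplices of a triangulation of $D$ and arbitrarily close to $v$, with the following properties.*

*(i) For each corner $x$, with tangent cone $u$, and each $y$ in its set $Y_h$, there is a vertex (an apex) arbitrarily near $x$ whose tangent cone is arbitrarily close to $F_yu$.*

*(ii) Every other interior vertex is balanced.*

*Proof.* Around each corner $x$ choose a small open cube $Q_x$ whose closure lies in the open star of $x$. Take these closures disjoint. Over $Q_x$, delete the graph except for its edges through $\hat v(x)$. We describe what is put in its place. Translate $\hat v(x)$ to $0$, and shorten the $e_i$ so that $\pi e_i\in Q_x$.

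*Step 1: a network.* Choose $M$ so large that $Mw-\bar z_y$ is interior to $\operatorname{pos}\{e_i\}$ for all $y\in Y_h$. For $0<\eta\ll\mu\ll1$, put

$$
z_y=\mu(\bar z_y-Mw),\qquad z_{yi}=z_y+\eta F_ye_i.
$$

Join $z_{yi}$ by segments to $z_y$, to all the points $e_k$, and to all $z_{y'1}$ with $y'\ne y$. For one fixed $y_1\in Y_h$, also join $0$ to $z_{y_11}$.

A vector that is interior to a finitely generated convex cone remains so under small changes of the vector and the generators. Lemma 3.8(ii) and the choice of $M$ therefore give

$$
\begin{aligned}
z_{yi}-z_y&\in\operatorname{int}\operatorname{pos}\big(\{e_k-z_{yi}\}_k\cup\{z_{y'1}-z_{yi}\}_{y'\ne y}\big),\\
-z_{y_11}&\in\operatorname{int}\operatorname{pos}\{e_k\}_k.
\end{aligned}\tag{3.7}
$$

Move the points $z_y$ and $z_{yi}$ slightly within $W$, keeping (3.7), so that their projections are in general position. Every new segment has at least one such movable endpoint. Because $p\ge3$, the projected new segments meet one another only at common endpoints. They meet the old edges only at the prescribed points $0$ and $\pi e_k$. All of them lie in $Q_x$.

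*Step 2: the apexes.* The simplices at $x$ define a complete simplicial fan with rays $\pi e_i$. It remains a complete simplicial fan when these rays are replaced by the nearby directions $\pi(z_{yi}-z_y)$.

For each member of this fan, attach at $z_y$ the simplex spanned by short initial parts of the corresponding segments $[z_y,z_{yi}]$. Take these simplices so small that their projections meet no other part of the construction. They form a graph over a neighbourhood of $\pi z_y$, and its tangent cone is as close to $F_yu$ as we wish.

*Step 3: filling in.* We now have a piecewise affine map on a closed polyhedron $G\subset D$ that contains the complement of the cubes. Triangulate $D$ so that the old simplices, the closed cubes and all projected new pieces are subcomplexes [26]. Extend the map to each cube by Lemma 3.4(i).

The vertices outside $G$ are then balanced. By the convex hull property, the extension $v_0$ is close to $v$ if the cubes and $\mu$ are small.

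*Step 4: balance on $G$.* A vertex is balanced if zero is a nontrivial nonnegative combination of directions of segments that issue from it within the graph. Indeed, each such direction is a nonnegative combination of edge vectors. Consider an interior vertex in $G$ that is not an apex.

- At $\pi z_{yi}$ and at an old corner, balance follows from (3.7).
- At an old vertex that is not a corner, no objective is positive on all edges. Gordan's alternative gives balance.
- At every remaining point, the graph contains a segment through the point in both directions.

The last claim needs checking only on $\partial Q_x$. Such a point lies in the relative interior of an old simplex $\Delta$ that contains $x$. If $\dim\Delta=1$, the whole edge was retained. If $\dim\Delta\ge2$, a supporting hyperplane of $Q_x$ at the point cuts out a segment of $\Delta$ that passes through the point and avoids $Q_x$. ∎

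### 3.4. Main theorems

**Theorem 3.2.** *Assume $A_1$–$A_3$. A faithful smoothing of $v$ exists if and only if every corner has rank at most $p(p+3)/2$.*

*In that case the maps $v_j$ can be chosen of class $C^\infty$ and such that, for almost every linear leader objective $\gamma$:*

*(i) every second-order stationary point of every $\gamma\cdot\hat v_j$ is a strict local minimizer;*

*(ii) the accumulation points in $U$ of these points, as $j\to\infty$, are exactly the local minimizers of (1.1).*

*Proof.* Suppose that a corner $x$ has rank greater than $q$. Choose a small $\delta$ such that $B_{3\delta}(x)\subset U$ contains no other vertex. For almost every $\gamma$ in the set $E$ of Theorem 3.1, this ball contains no true local minimizer. The points counted in Theorem 3.1(i) are then $\delta$-spurious, so no smoothing is faithful.

Conversely, suppose that all ranks are at most $q$. Fix a compact $\Omega\subset U$ and $\delta>0$. We choose the parameters of Algorithm 2.1 in the following order.

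1. Fix the model of Lemma 3.7 at each corner. Choose $h$ so that the sums in Lemma 3.8(i), added over all corners, are at most $\delta$.

2. By Lemma 3.2, each of the finitely many cones $F_yu$ reduces to $F_yu_*$. By Lemma 3.7(b) and (G), the cone $F_yu_*$ has a cap that equals a rescaled copy of $F_y\varphi_*$ on an inner ball and has arbitrarily small cost elsewhere. Call this ball the *core*. Choose open neighbourhoods of the $F_yu$ in $C(S)$ whose smooth members have such caps, with total cost outside the cores at most $\delta$.

3. Use Lemmas 3.9 and 3.4(ii) to obtain a piecewise affine map within $\delta$ of $v$. Take its apexes within $\delta/2$ of their corners, with tangent cones in the chosen neighbourhoods. Its tangent cones at the other interior vertices reduce to linear maps.

4. A bridge to a linear map extends to a cap. Choose neighbourhoods of these finitely many other tangent cones whose smooth members have caps of total cost at most $\delta$.

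5. Apply Lemma 3.5. Take $\eta$ so small that all the cones $u^\eta$ lie in their neighbourhoods, the map changes by at most $\delta$, and the cost on $\Omega$ is at most $\delta$.

6. Insert the caps. Rescale them into disjoint balls of radius less than $\delta/2$ on which the rounded map is conical, so that the map changes by at most $\delta$.

The result is a $C^\infty$ map within $3\delta$ of $v$. By Lemma 3.1, the expected number of its local minimizers in $\Omega$ outside the cores is at most $3C_0\delta$.

A minimizer in a core lies within $\delta$ of the corresponding corner $x$. It can be $\delta$-spurious only if $\gamma\notin\operatorname{int}P_x$. By the choice of $h$, the expected number of such points is at most $\delta$. Thus the expected number of $\delta$-spurious minimizers in $\Omega$ is at most $(3C_0+1)\delta$.

Take $\delta=2^{-j}$ and increasing compact sets $\Omega_j$ whose interiors cover $U$. The resulting sequence $v_j$ is faithful, and (i) follows from Lemma 3.1.

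By the Borel–Cantelli lemma, almost every $\gamma$ has no $2^{-j}$-spurious minimizer in $\Omega_j$ for large $j$. For almost every $\gamma$, the true local minimizers are finite in number and strict. Hence every accumulation point in $U$ is one of them. Conversely, uniform convergence shows that each strict local minimizer is a limit of local minimizers of $\gamma\cdot\hat v_j$. This proves (ii). ∎

**Theorem 3.3.** *Let $p\ge3$. All followers with $n$ variables that satisfy $A_1$ and $A_2$ have a faithful smoothing if and only if*

$$
n\le\frac{p(p+1)}2.
$$

*For larger $n$, there is a nonempty open set of linear followers with $n+p$ constraints, none of which has a faithful smoothing.*

*Proof.* Every rank is at most $n+p$, and $n+p\le q$ is equivalent to the stated inequality. By Lemma 3.6, the rank $n+p$ is attained on an open set of linear followers. Apply Theorem 3.2. ∎

## 4. Test problems

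The following results are exact calculations for the follower (3.4), with leader objective $\sum_i\gamma_is_i$ and $0\in U$. Let $\xi$ be the multiplier of the equality constraint. The FB system (1.2) becomes

$$
s_i=\frac{\epsilon}{2(1-c_i\cdot\xi)},\qquad t=\sum_is_ic_i.
$$

The map $\xi\mapsto t$ is a multiple of the gradient of a strictly convex logarithmic barrier, so it is a diffeomorphism onto $\mathbb R^p$. At $\xi=0$, the smoothed objective has gradient $\frac\epsilon2\sum_i\gamma_ic_i$ and Hessian $\epsilon\sum_i\gamma_ic_ic_i^T$ with respect to $\xi$.

**Problem 1.** Let $p=2$ and $k\ge5$. For $i=1,\dots,k$, put

$$
\theta_i=2\pi i/k,\qquad c_i=(\cos\theta_i,\sin\theta_i),\qquad\gamma_i=1-\tfrac32\cos2\theta_i.
$$

Then $\sum_i\gamma_ic_i=0$ and $\sum_i\gamma_ic_ic_i^T=\operatorname{diag}(k/8,\,7k/8)$. So $t=0$ is a strict local minimizer of the FB problem for every $\epsilon>0$. The true objective, however, equals $-\tau/2$ at $t=\tau c_k$ for $\tau\ge0$.

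The minimizer is nondegenerate, so it persists for all nearby $\gamma$, at distance $O(\epsilon)$ from the origin. Thus FB smoothing is not faithful. For $k\ge6$, Theorem 3.1 shows that no smoothing is faithful.

**Problem 2.** Let $p=3$. Add the vertices $(0,0,\pm1)$ to the polygon of Problem 1, each with leader coefficient $1$. The Hessian becomes $\epsilon\operatorname{diag}(k/8,\,7k/8,\,2)$, so FB smoothing again fails for every $k\ge5$.

The only corner has rank $k+2$, and $q=9$. By Theorem 3.2, a faithful smoothing exists exactly when $k\le7$.

**Table 1.** FB smoothing compared with all smoothings.

| Problem | $k$ | $p$ | Rank | $q$ | FB faithful | Some smoothing faithful |
|---|---|---|---|---|---|---|
| 1 | 5 | 2 | 5 | 5 | no | not decided here |
| 1 | $\ge6$ | 2 | $\ge6$ | 5 | no | no |
| 2 | 5, 6, 7 | 3 | 7, 8, 9 | 9 | no | yes |
| 2 | $\ge8$ | 3 | $\ge10$ | 9 | no | no |

## 5. Conclusions

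For a unique piecewise affine response, linear leader objectives and at least three leader variables, the largest rank of a corner decides whether a faithful smoothing exists. Up to rank $p(p+3)/2$, false minimizers such as those of Problem 2 with $k\le7$ come from the particular smoothing used. Above that rank, their expected number stays bounded away from zero for every smoothing.

Three questions remain open.

- Is rank at most $5$ sufficient when $p=2$? Lemma 3.9 does not apply there, because segments in the plane can cross.
- What is the exact criterion for nonlinear leader objectives or curved responses? For these we have proved only the obstruction.
- Can a faithful smoothing be evaluated efficiently? Our construction uses about $h^{-(r-1)}$ apexes at a corner of rank $r$.
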